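# On the Size of the Largest Error Ball in DNA Storage Channels with Small Constant Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract—** Data stored in DNA suffers substitutions, deletions and insertions, and the number of errors grows with the length of the strand. The sequences into which a strand can be transformed form its error ball. For mixed errors, the largest ball has been determined only for a few channels with a bounded number of edits. In this work we consider constant error rates. Fix the alphabet size $q$ and the proportions of the three error types, with both deletions and insertions present. As the overall error rate $\varepsilon$ tends to zero, we determine the exponential growth rate of the largest ball up to $O(\varepsilon^q)$. The expansion contains a term of fractional order $\varepsilon^{q-1/2}$, which we give explicitly. For small $\varepsilon$ and long sequences, we also show that almost all of every extremal center consists of periodic segments of nearly the same length, an explicit multiple of $\varepsilon^{-1/2}$.

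## I. Introduction

DNA can hold archival data at high density, but writing and reading it are noisy. A strand comes back with some symbols substituted, some deleted and some inserted. The set of possible results is the *error ball* of the strand. Ball sizes enter the basic bounds on codes and the analysis of Levenshtein's sequence reconstruction problem [1]. Since the size depends on the center, it is natural to ask which center has the largest ball, and how large that ball is.

For one type of error the answer is classical. The sizes of substitution and insertion balls do not depend on the center, and the cyclic sequence $01\cdots(q-1)01\cdots$ has the largest deletion ball [2]. For mixed errors, formulas for particular channels were obtained in [3]–[5]. Abbasian, Mirmohseni and Nasiri Kenari [6] treated three more channels with at most three edits, and asked for the minimum and maximum ball sizes in general. Pi and Zhang [7] settled the minimum.

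The closest work on the maximum is by Bar-Lev, Etzion and Yaakobi [8], who solved the case of one deletion and one insertion. Their optimal binary centers consist of order $\sqrt n$ alternating segments of balanced lengths. Yu, Ge and Schwartz [9] proved that, for fixed diameter and large length, the largest insertion–deletion anticode has the size of a largest mixed ball. Their proof uses the fact that periodic segments make different edits produce the same output. In all of these results on the maximum for mixed errors, the number of insertions and deletions is bounded.

In this paper the numbers of substitutions, deletions and insertions are $\tau_1n,\tau_2n,\tau_3n$, where $\tau=\varepsilon\theta$ for fixed $\theta_1\ge0$ and $\theta_2,\theta_3>0$. The largest ball has size $e^{nR_q(\tau)+o(n)}$, and we find $R_q(\tau)$ up to $O(\varepsilon^q)$ for every $q$. For example,

$$R_2(\tau)=\sum_{j=1}^3\tau_j\ln\frac e{\tau_j}-\tau_2\sqrt{2\tau_3}+O(\varepsilon^2).$$

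The square root comes from two competing losses. Equal symbols at distance less than $q$ make edits coincide, and only a periodic sequence avoids them. But in a periodic segment, $a$ deletions can imitate $q-a$ insertions, so distant edits can be exchanged. The best centers therefore break their period at intervals of order $\varepsilon^{-1/2}$. In particular, for small $\varepsilon$ the ball of the cyclic sequence is exponentially smaller than the largest ball.

Our main tool compares a center with a formal center whose symbols are all distinct. We also use greedy matching along diagonals [10], an elementary one-dimensional polymer expansion (cf. [11]), and Pansiot's construction of words without close repeats [12]. A low-noise expansion of a different quantity, the capacity of the deletion channel, was given by Kanoria and Montanari [13].

Section II contains the definitions and preliminaries. Section III states the main theorem and reduces it to a weighted count. Sections IV and V evaluate this count for short and long sequences, and Section VI lists open problems.

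## II. Definitions, Preliminaries and Existing Results

### A. Definitions

Let $\Sigma_q=\{0,\dots,q-1\}$, $q\ge2$, and $\omega\in\Sigma_q^n$. We write $\omega_S$ for the subsequence on a set $S$ of positions. The ball $\mathcal B_{t_1,t_2,t_3}(\omega)$ consists of the sequences obtained from $\omega$ by at most $t_1$ substitutions, exactly $t_2$ deletions and exactly $t_3$ insertions. Put

$$M(n;t)=\max_{\omega\in\Sigma_q^n}|\mathcal B_{t}(\omega)|,\qquad R_q(\tau)=\lim_{n\to\infty}\frac1n\ln M(n;\lfloor\tau n\rfloor).$$

The existence of the limit is part of Theorem 1.

**Definition 1.** A *$k$-repeat* is a pair of positions $p,p+k$ with $\omega_p=\omega_{p+k}$. Let $\kappa(\omega)$ be the least $k\geq1$ for which there is one, or $\infty$ if there is none. A segment is *cyclic* if it has no $k$-repeat with $k<q$.

A cyclic segment has period $q$. For $q=2$, the maximal cyclic segments are the maximal alternating segments.

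**Definition 2.** An *alignment* of $\omega$ to an output $u\in\Sigma_q^N$ is a path of nodes $(c,p)$ from $(0,0)$ to $(N,n)$. A *deletion* increases $p$ by one, and an *insertion* increases $c$ by one. A diagonal step to $(c,p)$ is either a *substitution* or a *match* of column $c$ to position $p$. A match requires $u_c=\omega_p$. Steps other than matches are *edits*. A step leaving $(c,p)$ is *located* at $p$.

We regard the output as part of the alignment. More generally, a *pattern* is a list $Y=(Y_1,\dots,Y_N)$ of sets of positions. A path *fits* $Y$ if it matches each column $c$ only to a position in $Y_c$. A word $u$ gives the pattern $Y_c=\{p:\omega_p=u_c\}$.

**Definition 3.** Give each substitution, deletion and insertion the weight $x$, $y$ and $z$, respectively. The weight of an alignment is the product of the weights of its edits. Let $I(Y)$ be the largest weight of a path that fits $Y$. The *weighted ball size* is

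$$Z(\omega)=\sum_{u\in\Sigma_q^*}I(u).$$

The *canonical* alignment to $u$ is the one of largest weight. Ties are broken lexicographically by the sequence of steps, with a match preferred to every edit.

Throughout, $\varepsilon$ is small and $x,y,z\in[\varepsilon/C_0,C_0\varepsilon]$ for a fixed $C_0$. We also allow $x=0$, in which case substitution steps are forbidden. Implied constants may depend on $q$ and $C_0$, but not on $n$. For small $\varepsilon$, an alignment with a bounded number of edits outweighs every alignment with more edits. Every subpath of a canonical alignment is canonical for the segments that it aligns.

**Definition 4.** Let $h=12q^2$. Split the edits of an alignment into *clusters* wherever consecutive locations differ by more than $h$. A cluster with first location $a$ and last location $b$ has *hull* $[a,b+h]\cap[0,n]$. It is *valid* if the steps located in its hull form a canonical subpath. An alignment is valid if all its clusters are valid. Let $\Xi(\omega)$ be the total weight of the valid alignments.

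Canonical alignments are valid, so $Z(\omega)\le\Xi(\omega)$. Valid alignments correspond bijectively to families of valid clusters with disjoint hulls. The clusters with $m$ edits whose hull contains a given location have total weight at most $(C\varepsilon)^m$.

### B. Preliminaries and Existing Results

The first lemma is the standard greedy property of alignments (cf. [10]).

**Lemma 1.** Suppose that a path fits $Y$, and that a match can be made at its first node without exceeding either coordinate of its last node. Then some path with the same endpoints fits $Y$, begins with this match, and has no more edits of any type. The mirror statement holds at the last node.

*Proof:* An initial substitution can be replaced by the match. If the path starts with insertions, replace them and the following step by the match followed by insertions. Initial deletions are treated in the same way. ∎

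Thus common prefixes and suffixes may be removed when computing $I$ or the least number of edits. Also, valid alignments are *greedy*: they make a match whenever one is possible.

For two paths, the *lag* is the difference of their $p$-coordinates at the same column.

**Lemma 2.** Let $\kappa(\omega)\ge k$, and let each entry of $Y$ consist of positions carrying the same symbol. Let $A$ and $B$ fit $Y$ with at most $k$ edits each. Suppose that both match some column, and that $A$ matches it to a later position. Then there are $p_0\le p$ and sets $U\subseteq[0,k-1]$, $V\subseteq[1,k]$ of the same size $b$, such that $\omega_{[p_0,p+k]}$ has period $k$ and the paths proceed as follows.

1. Both match the positions $1,\dots,p_0-1$.
2. $A$ matches $p_0+U$ and deletes the rest of $[p_0,p_0+k-1]$, while $B$ inserts these $b$ columns.
3. $B$ matches $p_0,\dots,p$, while $A$ matches $p_0+k,\dots,p+k$.
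4. $B$ matches $p+V$ and deletes the rest of $[p+1,p+k]$, while $A$ inserts these $b$ columns.
5. Both match all remaining positions.

We call this an *exchange* with data $(p_0,p,U,V)$. Both paths have weight $y^{k-b}z^b$.

*Proof:* At a column matched by both paths, the lag is zero or has absolute value at least $k$. So the lag goes from $0$ to at least $k$ and back, using at most $2k$ edits. Hence $k$ edits raise it, and then $k$ edits lower it. The former are deletions of $A$ and insertions of $B$. The latter are insertions of $A$ and deletions of $B$.

No column is matched by both paths while the lag is strictly between $0$ and $k$. This gives the stated form. Finally, $A$ has $k-|U|+|V|$ edits and $B$ has $k+|U|-|V|$, so $|U|=|V|$. ∎

**Lemma 3.** Let two distinct valid alignments have the same output. At the first step where they differ, both make an edit. One of them makes $h$ consecutive matches between this step and their next common node.

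*Proof:* The first claim holds because both alignments are greedy. Consider the two clusters containing these edits, and let $t$ be the smaller of the right ends of their hulls. A later common node $(c,p)$ with $p\le t$ would give two distinct canonical subpaths with the same endpoints and output. So there is no such node. In particular $t<n$, and the hull ending at $t$ finishes with the required $h$ matches. ∎

## III. The Growth Rate of the Largest Ball

**Definition 5.** Let $U,V\subseteq[1,k-1]$ both have size $b$. Let $U{*}V$ be the word that lists $U$ in increasing order, then a new letter $*$, then $V$ in increasing order. Let $\mu(U,V)$ be the largest weight of an alignment of $01\cdots k$ to $U{*}V$ with at most $k$ edits, or $0$ if there is none. Writing $a^+=\max(a,0)$, put

$$\alpha_k=\sum_{b=0}^{k-1}\ \sum_{|U|=|V|=b}\big(y^{k-b}z^b-\mu(U,V)\big)^+,\qquad \beta=\sum_{b=1}^{q-1}\binom{q-1}{b}^2y^{q-b}z^b,$$

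$$\alpha=\alpha_{q-1},\qquad \gamma=\sqrt{2\alpha\beta},\qquad L=\sqrt{2\alpha/\beta}.$$

The term $b=0$ gives $\alpha_k\ge y^k$. For small $\varepsilon$, a pair $U,V$ that admits fewer than $k$ edits contributes zero, so $\alpha_k$ is homogeneous of degree $k$. Hence $\gamma=\Theta(\varepsilon^{q-1/2})$ and $L=\Theta(\varepsilon^{-1/2})$.

**Theorem 1.** Fix $q\ge2$, $\theta_1\ge0$ and $\theta_2,\theta_3>0$. Let $\tau=\varepsilon\theta$ with $\varepsilon$ sufficiently small, and evaluate $\gamma$ and $L$ at

$$(x_0,y_0,z_0)=\Big(\frac{\tau_1}{q-1},\ \tau_2,\ \frac{\tau_3}{q-1}\Big).$$

(i) The limit $R_q(\tau)$ exists. There are constants $c_2,\dots,c_{q-1}$, depending only on $q$ and $\theta$, such that

$$R_q(\tau)=\tau_1\ln\frac e{x_0}+\tau_2\ln\frac e{y_0}+\tau_3\ln\frac e{z_0}+\sum_{k=2}^{q-1}c_k\varepsilon^k-\gamma+O(\varepsilon^q).$$

The first term is zero if $\theta_1=0$.

(ii) Let $n\ge n_0(\varepsilon)$ and $|\mathcal B_{\lfloor\tau n\rfloor}(\omega)|\ge e^{n(R_q(\tau)-\varepsilon^q)}$. This includes every center of a largest ball. Then all but $O(\varepsilon^{1/6}n)$ positions of $\omega$ lie in maximal cyclic segments of length $(1+O(\varepsilon^{1/6}))L$.

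*Proof:* We use two results proved later. Lemma 6 defines a continuous function

$$\Pi=(q-1)x+y+(q-1)z+\Pi_{\ge2},$$

which is a polynomial on each side of the surface $x^2=yz$. Here $\Pi_{\ge2}$ collects the terms of degrees $2,\dots,q-1$. Theorem 2 shows that $\frac1n\ln\max_\omega Z(\omega)=\Pi-\gamma+O(\varepsilon^q)$ for large $n$. If $\theta_1=0$, put $x=0$ and omit the first coordinate below.

*Existence and duality.* Concatenation gives $M(n+n';t+t')\ge M(n;t)M(n';t')$. Let $\hat R$ be the least concave function satisfying $\hat R(t/m)\ge\frac1m\ln M(m;t)$ for all $m,t$. It is finite, and hence continuous in the interior of its domain.

Given a convex combination of points $t/m$ that equals $\tau$, concatenate optimal centers in those proportions, and put the $O(1)$ leftover edits in a suffix of bounded length. This shows that the lower limit in the definition of $R_q(\tau)$ is at least $\hat R(\tau)$. By continuity, the upper limit is at most $\hat R(\tau)$. So $R_q(\tau)=\hat R(\tau)$.

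Let $R^*(x,y,z)$ be the supremum over $m,t$ of $\frac1m\ln\big(M(m;t)x^{t_1}y^{t_2}z^{t_3}\big)$. Concave duality gives

$$R_q(\tau)=\min_{x,y,z>0}\big(R^*-\tau_1\ln x-\tau_2\ln y-\tau_3\ln z\big).\tag{1}$$

For small weights,

$$\max_t|\mathcal B_t(\omega)|x^{t_1}y^{t_2}z^{t_3}\le Z(\omega)\le\sum_{t:\ t_1,t_2\le n}|\mathcal B_t(\omega)|x^{t_1}y^{t_2}z^{t_3}.\tag{2}$$

The terms with $t_3>n$ are negligible, because $|\mathcal B_t(\omega)|\le q^{n+t_3}$. There are only polynomially many other terms. Therefore $\frac1n\ln\max_\omega Z(\omega)\to R^*$, and so $R^*=\Pi-\gamma+O(\varepsilon^q)$.

*The minimum.* Write $(x,y,z)=(x_0e^{\xi_1},y_0e^{\xi_2},z_0e^{\xi_3})$, and let $E$ be the sum of the first three terms in (i). On the cube $|\xi_j|\le1$, the expression in (1) equals

$$E+f(\xi)-\gamma(\xi)+O(\varepsilon^q),\qquad f(\xi)=\varepsilon\sum_j\theta_j(e^{\xi_j}-1-\xi_j)+\Pi_{\ge2}.$$

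The expression in (1) is convex in $\xi$, and it is larger on the boundary of the cube than at $0$. So its minimum lies in the cube.

The Lipschitz constants of $\Pi_{\ge2}$ and $\gamma$, as functions of $\xi$, are $O(\varepsilon^2)$ and $O(\varepsilon^{q-1/2})$. Thus $f$ and $f-\gamma$ are both minimized at points with $|\xi|=O(\varepsilon^{1/2})$. At such points $\gamma(\xi)=\gamma(0)+O(\varepsilon^q)$. Hence

$$R_q(\tau)=E+\min f-\gamma(0)+O(\varepsilon^q).$$

The surface $x^2=yz$ is a fixed hyperplane in $\xi$. On each side, $f/\varepsilon$ is an analytic perturbation of a strongly convex function. If the hyperplane misses $0$, the implicit function theorem shows that $\min f$ is analytic in $\varepsilon$.

Otherwise, the minimum on each side is attained at the unconstrained minimizer of that side's formula or at the minimizer on the hyperplane. Both are analytic in $\varepsilon$. The choice among these candidates depends on the signs of analytic functions, so it is constant for small $\varepsilon>0$. In all cases $\min f=\sum_{k\ge2}c_k\varepsilon^k$, which proves (i).

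For (ii), use the weights that minimize $f-\gamma$. By (2), $\frac1n\ln Z(\omega)\ge\Pi-\gamma-O(\varepsilon^q)$, so Theorem 2(ii) applies. Passing from these weights to $(x_0,y_0,z_0)$ changes $L$ by a factor $1+O(\varepsilon^{1/2})$. ∎

**Example 1.** Definition 5 gives the following values.

| $q$ | $\alpha$ | $\beta$ |
|---|---|---|
| 2 | $y$ | $yz$ |
| 3 | $y^2+yz$ | $4y^2z+yz^2$ |
| 4 | $y^3+y^2z+yz^2+2y(yz-x^2)^+$ | $9y^3z+9y^2z^2+yz^3$ |

For $q=2$ the optimal segment length is $L=\sqrt{2/\tau_3}$. As an illustration for $q=4$, the error rates $\tau=(4.5,1.5,0.54)\times10^{-3}$ quoted in [6] give $L\approx35$.

## IV. The Weighted Ball Size of Short Sequences

Fix a length $m$. In this section, implied constants may also depend on $m$.

**Definition 6.** A *generic word* $v$ is a pattern whose entries are singletons $\{p\}\subseteq[1,m]$ or the empty set. Let $s(v)=(q-m)^{e}$, where $e$ is the number of empty entries. Put

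$$G_m=\sum_v s(v)I(v).$$

The sum converges absolutely for small $\varepsilon$. If $q\ge m$, then $G_m$ is the weighted ball size of a word with $m$ distinct symbols. For $q<m$, some terms are negative.

Let $\omega\in\Sigma_q^m$. Consider a pattern consisting of a word $u\in\Sigma_q^{j-1}$, an entry $Y_j$, and a generic word $v$. Let $I_\emptyset$ be its value when $Y_j=\emptyset$, and let $I_\emptyset+\Delta_p$ be its value when $Y_j=\{p\}$. Then $\Delta_p\ge0$. A path matches column $j$ at most once, so a general $Y_j$ gives the value $I_\emptyset+\max_{p\in Y_j}\Delta_p$. An empty maximum is $0$.

Summing over the generic entries with their factors, and over the $q$ actual symbols, gives respectively

$$qI_\emptyset+\sum_p\Delta_p\qquad\text{and}\qquad qI_\emptyset+\sum_{\sigma\in\Sigma_q}\max_{p:\,\omega_p=\sigma}\Delta_p.\tag{3}$$

Let $\Gamma(u,v)\ge0$ be their difference. Replacing generic columns by actual ones, one at a time, gives the exact identity

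$$G_m-Z(\omega)=\sum_{u,v}s(v)\,\Gamma(u,v).\tag{4}$$

The same comparison settles channels with few insertions and deletions, in contrast with Theorem 1. For $q=4$ it covers every channel with at most three edits.

**Proposition 1.** If $q>t_2+t_3$, then the cyclic sequence has a largest ball $\mathcal B_{t_1,t_2,t_3}$, for all $t_1$ and all $n\ge t_2$.

*Proof:* Let $I(Y)$ instead indicate whether $Y$ is fitted by a path with $t_2$ deletions, $t_3$ insertions and at most $t_1$ substitutions. Then $\Delta_p=0$ outside $[j-t_3,j+t_2]$, and the cyclic sequence has distinct symbols on this interval. Whatever the other columns are, summing over the symbols in column $j$ gives the first value in (3) for the cyclic sequence and the second for $\omega$. Replace the columns one at a time. ∎

Put $D(\omega)=\ln G_m-\ln\Xi(\omega)$.

**Lemma 4.** Let $1\le k\le q$. Suppose that $\omega\in\Sigma_q^m$ has $\kappa(\omega)\ge k$ and exactly $\nu$ $k$-repeats. Then $D(\omega)=O(\varepsilon^k)$ and

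$$D(\omega)\ge\nu\alpha_k-O(\varepsilon^{k+1}).$$

If $\nu\le1$, then $D(\omega)=\nu\alpha_k+O(\varepsilon^{k+1})$.

*Proof:* See Appendix A. ∎

**Lemma 5.** Let $H=q^2h$. For all words $P,S,T$ with $|S|=H$,

$$\ln\Xi(PST)-\ln\Xi(PS)=\ln\Xi(ST)-\ln\Xi(S)+O\big((|T|+1)\varepsilon^q\big),$$

uniformly in the lengths of $P$ and $T$.

*Proof:* For a given word, let $a(J)$ be the total weight of the valid clusters with hull $J$. Let $\Xi_t$ be the total weight of the families whose hulls lie in $[0,t]$, with $\Xi_{-1}=1$. The ratios $\rho_t=\Xi_t/\Xi_{t-1}\ge1$ satisfy

$$\rho_t=1+\sum_{J:\ \max J=t}\frac{a(J)}{\rho_{t-1}\cdots\rho_{t-|J|+1}}.$$

The sum is $O(\varepsilon)$. Clusters with at least $q$ edits contribute $O(\varepsilon^q)$, and the others have $|J|\le qh$. An error $O(\varepsilon^i)$ in the earlier ratios causes an error $O(\varepsilon^{i+1})$ in $\rho_t$. By iteration, $\rho_t$ is determined up to $O(\varepsilon^q)$ by the weights $a(J)$ with $J\subseteq[t-H,t]$.

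The ratios with $t<|PS|$ are the same for $PS$ and $PST$. Each remaining ratio changes by $O(\varepsilon^q)$ when $P$ is removed. Summing their logarithms proves the claim. ∎

**Lemma 6.** There is a function $\Pi(x,y,z)$ such that, for each fixed $m\ge H$,

$$\ln G_m-\ln G_H=(m-H)\Pi+O(\varepsilon^q).$$

It is a polynomial of degree less than $q$ in each of the three cases $x=0$, $0<x^2\le yz$ and $x^2\ge yz$. The last two polynomials agree on $x^2=yz$. The linear part is $(q-1)x+y+(q-1)z$.

*Proof:* Replace the factor $q-m$ in Definition 6 by $Q-m$, where $Q$ is a variable. Generic words that need at least $q$ edits contribute $O(\varepsilon^q)$. For each other generic word, $I(v)$ is a fixed monomial in each of the three cases. Indeed, the best alignment has the fewest edits, and the weights of such alignments differ by powers of $x^2/(yz)$.

Thus $\ln G_m=\Lambda_m+O(\varepsilon^q)$, where $\Lambda_m$ is a polynomial in $x,y,z,Q$ of degree less than $q$ in $x,y,z$. Its two versions for $x>0$ agree on $x^2=yz$.

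The proofs of Lemmas 4 and 5 work over any finite alphabet, with the same $h$, $H$ and exponents. Apply them to words with distinct symbols over an alphabet of size $Q>m$, taking $k=q-1$ and $\nu=0$. We obtain

$$\Lambda_{m+1}-\Lambda_m=\Lambda_{H+1}-\Lambda_H+O(\varepsilon^q).$$

Both differences have degree less than $q$, so they are equal. This holds for all large $Q$, and hence identically in $Q$. Let $\Pi=\Lambda_{H+1}-\Lambda_H$ at $Q=q$. Its linear part follows from the sizes of the single-edit balls:

$$G_m=1+m(q-1)x+my+\big(1+(m+1)(q-1)\big)z+O(\varepsilon^2).\qquad∎$$

**Remark 1.** The function $\Pi$, and hence each $c_k$ in Theorem 1, comes from a finite count of the outputs with fewer than $q$ edits from a word with distinct symbols.

## V. The Weighted Ball Size of Long Sequences

**Theorem 2.** Let $\varepsilon$ be sufficiently small and $n\ge n_0(\varepsilon)$.

(i) $\frac1n\ln\max_\omega Z(\omega)=\Pi-\gamma+O(\varepsilon^q)$.

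(ii) If $\frac1n\ln Z(\omega)\ge\Pi-\gamma-O(\varepsilon^q)$, then all but $O(\varepsilon^{1/6}n)$ positions of $\omega$ lie in maximal cyclic segments of length $(1+O(\varepsilon^{1/6}))L$.

*Proof:* The lower bound in (i) is Lemma 9 below. For the upper bound, take the $K+1$ intervals of Lemma 7. Divide each into *full pieces* of length $\lceil4L\rceil$ and one remainder of length $t\le4L$. Apply Lemma 8 to all the pieces and remainders.

We have $\alpha=\beta L^2/2$ and $\gamma=\beta L$. A full piece of length $\ell$ therefore satisfies $\beta\ell^2/2\ge2\gamma\ell$, and a remainder satisfies

$$\alpha+\frac{\beta t^2}2=\gamma t+\frac\beta2(t-L)^2.$$

If the full pieces have total length $n_F$, it follows that

$$\ln Z(\omega)\le n(\Pi-\gamma)-\gamma n_F-\frac\beta2\sum_{\text{remainders}}(t-L)^2+O(n\varepsilon^q+1).$$

This proves (i).

Under the hypothesis of (ii), the same inequality gives $n_F=O(\varepsilon^{1/2}n)$ and $\sum(t-L)^2=O(n)$. The intervals containing a full piece cover at most $2n_F$ positions. At most $O(\varepsilon^{2/3}n)$ remainders have $|t-L|>\varepsilon^{1/6}L$, and they cover $O(\varepsilon^{1/6}n)$ positions. Each of the $O(n/L)$ other intervals has the required length and differs from a maximal cyclic segment in $O(1)$ positions. ∎

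The first of the three lemmas charges $\alpha$ for each break of the period.

**Lemma 7.** Every $\omega\in\Sigma_q^n$ can be cut into $K+1$ intervals, for some $K\ge0$, so that

$$\ln\Xi(\omega)\le n\Pi-\alpha K+O(n\varepsilon^q+1).$$

Each interval has length $O(1)$ or differs from a maximal cyclic segment in $O(1)$ positions.

*Proof:* Divide $\omega$ into blocks of length $H$. Every block $S$ has $\kappa(S)\le q$, and Lemma 4 gives $|D(S)|\le C_1\varepsilon^{\kappa(S)}$. Choose a constant $g$ such that $(g-1)y^k\ge C_1\varepsilon^k$ for all $k<q$.

Call a block a *separator* if its value of $\kappa$ is at least that of each of the $g-1$ preceding blocks. Among any $qg$ consecutive blocks there is a separator of index at least $g$. To find one, start at the last block. While the current block is not a separator, move back by fewer than $g$ blocks to one with larger $\kappa$. There are at most $q-1$ moves.

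We can therefore choose separators $S_0,S_1,\dots$, with consecutive ones between $g$ and $qg$ blocks apart, leaving $O(1)$ symbols at the two ends of $\omega$. Let $W_l$ be the segment from the start of $S_{l-1}$ to the end of $S_l$. Lemmas 5 and 6 give

$$\ln\Xi(\omega)=n\Pi-\sum_{l\ge1}\big(D(W_l)-D(S_l)\big)+O(n\varepsilon^q+1).\tag{5}$$

If $W_l$ is cyclic, its summand is $O(\varepsilon^q)$. Otherwise let $k=\kappa(W_l)<q$. There are two cases.

- If $\kappa(S_l)>k$, then $D(S_l)=O(\varepsilon^{k+1})$.
- If $\kappa(S_l)=k$, then each of the last $g$ blocks of $W_l$ contains a $k$-repeat.

In both cases Lemma 4 shows that the summand is at least $\alpha_k-O(\varepsilon^{k+1})$, which is at least $\alpha-O(\varepsilon^q)$.

Cut $\omega$ at the end of each of the $K$ segments $W_l$ that are not cyclic. A union of consecutive cyclic segments $W_l$ is cyclic, since they overlap in $H\ge q$ symbols. It cannot be extended through a neighboring $W_l$ that is not cyclic. This proves the claim about the intervals. ∎

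The next lemma charges $\beta\ell^2/2$ for a cyclic segment of length $\ell$.

**Lemma 8.** Let $J_1,J_2,\dots$ be disjoint intervals of length $O(\varepsilon^{-1/2})$, each cyclic after $O(1)$ symbols are removed from its ends. Then

$$\ln Z(\omega)\le\ln\Xi(\omega)-\frac\beta2\sum_l|J_l|^2+O(n\varepsilon^q).$$

*Proof:* For a position $p$ well inside a cyclic segment and a nonempty set $U\subseteq[1,q-1]$, define two clusters.

- $\mathrm{Del}(p,U)$ deletes the positions of $[p,p+q-1]$ outside $p+U$.
- $\mathrm{Ins}(p,U)$ inserts $\omega_{p+U}$ before position $p$.

Both are valid. Each uses only the edits forced by the change in length, and each is greedy.

Let $|U|=|V|=b$ and $p\ge p_0+3h$, with both positions at distance at least $3h$ from the ends of the cyclic part of $J_l$. The two pairs

$$\{\mathrm{Del}(p_0,U),\ \mathrm{Ins}(p+q,V)\},\qquad\{\mathrm{Ins}(p_0,U),\ \mathrm{Del}(p,V)\}$$

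have the same output and the same weight $y^{q-b}z^b$. Call the lexicographically later one *bad*. A canonical alignment cannot contain a bad pair as consecutive clusters. Different choices of $(p_0,p,U,V)$ give different bad pairs, so their total weight is

$$w_l=\frac\beta2|J_l|^2+O(|J_l|\varepsilon^q).$$

Let $X_l$ be the total weight of the valid alignments that have no bad pair of $J_1,\dots,J_l$ as consecutive clusters. Let $X'$ be the part of $X_{l-1}$ in which no hull meets $J_l$. Removing all clusters that meet $J_l$ creates no consecutive bad pair in an earlier interval. Hence $X_{l-1}\le X'e^{O(|J_l|\varepsilon)}$.

Adding a bad pair to an alignment counted in $X'$ shows that $X_{l-1}-X_l\ge w_lX'$. Since $|J_l|^2\varepsilon=O(1)$, we get

$$\ln X_l\le\ln X_{l-1}-\frac\beta2|J_l|^2+O(|J_l|\varepsilon^q).$$

Sum over $l$, and use $X_0=\Xi(\omega)$ and $X_l\ge Z(\omega)$. ∎

**Lemma 9.** There is a sequence $\omega\in\Sigma_q^n$ with $\kappa(\omega)\ge q-1$ whose $(q-1)$-repeats start exactly at the multiples of $\lfloor L\rfloor$. For $n\ge n_0(\varepsilon)$, it satisfies $\frac1n\ln Z(\omega)\ge\Pi-\gamma-O(\varepsilon^q)$.

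*Proof:* See Appendix B. ∎

## VI. Concluding Remarks

For small constant error rates with both deletions and insertions, we determined the growth rate of the largest error ball up to $O(\varepsilon^q)$ and described the extremal centers. The balanced segments found in [8] for one deletion and one insertion in binary sequences thus govern these channels over every alphabet, with or without substitutions.

Several questions remain. Theorem 1 does not cover $\theta_2=0$ or $\theta_3=0$, where $\beta$ vanishes. We have not identified the term of order $\varepsilon^q$, and we have not estimated how small $\varepsilon$ must be. It would also be interesting to know whether a periodic center attains $R_q(\tau)$ exactly.

## Appendix A. Proof of Lemma 4

Since $G_m$ and $\Xi(\omega)$ are $1+O(\varepsilon)$, it suffices to prove the claims for $G_m-\Xi(\omega)$. We write $a=k-b$.

*1) The leading terms of (4) are nonnegative.* With $p<p'$ ranging over the pairs of positions that carry equal symbols,

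$$\max_{p<p'}\min(\Delta_p,\Delta_{p'})\le\Gamma(u,v)\le\sum_{p<p'}\min(\Delta_p,\Delta_{p'}).\tag{6}$$

Suppose that $\Delta_p,\Delta_{p'}>0$. Then the best paths for $Y_j=\{p\}$ and $Y_j=\{p'\}$ both match column $j$. If one of them has more than $k$ edits, then $\min(\Delta_p,\Delta_{p'})=O(\varepsilon^{k+1})$. These contributions total $O(\varepsilon^{k+1})$ in absolute value. Indeed, there are boundedly many patterns of length at most $m+k$, and those of a larger length $N$ contribute at most $C^N(C_0\varepsilon)^{N-m}$.

Otherwise Lemma 2 applies with $Y_j=\{p,p'\}$. The later entries have at most one element, so column $j$ is the last column of stage 3. Thus $p'=p+k$, $j=p+b$, and

$$u=\omega_{[1,p_0-1]}\,\omega_{p_0+U}\,\omega_{[p_0,p-1]},\qquad v=(p+V),\ p+k+1,\dots,m.\tag{7}$$

Here $v$ has no empty entry, so $s(v)=1$. These contributions are nonnegative and $O(\varepsilon^k)$. Conversely, by (6), every exchange gives a pair (7) with $\Gamma\ge(y^az^b-I_\emptyset)^+$.

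*2) Two families of terms.* Consider the exchanges with $U,V\subseteq[1,k-1]$. Call one *short* if $p_0=p$, and *long* if $b\ge1$ and $p-p_0>k$. All of these give distinct pairs $(u,v)$. The lengths determine $b$ and $p$. If $b\ge1$, the first difference between $u$ and $\omega$ determines $p_0$, and then $U$ and $V$ can be read off.

To evaluate $I_\emptyset$, remove the common prefix and suffix by Lemma 1. This leaves the positions $[p_0,p+k]$.

For a short exchange, each symbol of $\omega_{p+U}$ occurs only once in this interval. So $I_\emptyset=\mu(U,V)+O(\varepsilon^{k+1})$. The short exchanges therefore contribute at least $\nu\alpha_k-O(\varepsilon^{k+1})$.

For a long exchange, we claim that $I_\emptyset=O(\varepsilon^{k+1})$. Suppose that a path with at most $k$ edits leaves column $j$ unmatched. It must match one of the $p-p_0$ columns just before $j$. Let $o$ be the position minus the column at this match. By periodicity, $o\equiv a\pmod k$. The path has at least $|o|+|a-b-o|$ edits, so $o\in\{a,-b\}$ and it has no further edits.

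- If $o=-b$, only deletions follow the match. Then column $j$ is matched, which is a contradiction.
- If $o=a$, only insertions follow. Then position $p+k$ is matched in column $j$ or later. This is impossible, because $k\notin V$.

This proves the claim. If $w$ is the sum of $y^az^b$ over all long exchanges, we obtain

$$G_m-Z(\omega)\ge\nu\alpha_k+w-O(\varepsilon^{k+1}).\tag{8}$$

*3) Valid alignments that are not canonical.* Those with more than $k$ edits have total weight $O(\varepsilon^{k+1})$. If a valid alignment has at most $k$ edits, then so does the canonical alignment with the same output.

By Lemmas 3 and 2, any two distinct valid alignments with the same output and at most $k$ edits each form an exchange with $p-p_0+1\ge h-k$. Both are greedy, so $b\ge1$ and $0\notin U$. The first edit of one is a deletion, and the first edit of the other is an insertion. Hence an output has at most two such alignments, and at most one that is not canonical.

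If $k\in V$, replace $p$ by $p-1$ and rotate $V$ forward by one place in $[1,k]$. The output does not change. Since $b<k$, fewer than $k$ rotations give $k\notin V$. So the output is that of a long exchange with the same weight. Therefore

$$0\le\Xi(\omega)-Z(\omega)\le w+O(\varepsilon^{k+1}).$$

Together with step 1 and (8), this proves the first two claims.

*4) The case $\nu\le1$.* Every exchange now has $p_0=p$, since otherwise there would be two $k$-repeats.

If $0\in U$, a path can match position $p$ to the first column of $\omega_{p+U}$, insert the next $b$ columns, and then follow $B$. It leaves column $j$ unmatched, so $I_\emptyset\ge y^az^b$ and this exchange contributes nothing. The case $k\in V$ is symmetric.

Only the short exchanges remain. By the upper bound in (6),

$$G_m-\Xi(\omega)\le G_m-Z(\omega)\le\nu\alpha_k+O(\varepsilon^{k+1}).\qquad∎$$

## Appendix B. Proof of Lemma 9

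Put $\ell=\lfloor L\rfloor$. In this proof, a repeat means a $(q-1)$-repeat.

*1) The sequence.* Following [12], start with $q-1$ distinct symbols. Exactly two symbols differ from all of $\omega_{p+1},\dots,\omega_{p+q-2}$, and one of them is $\omega_p$. Let $\omega_{p+q-1}$ be $\omega_p$ if $\ell\mid p$, and the other symbol otherwise.

The derivation of (5) also applies when the $S_l$ are the successive blocks that contain no repeat. Each $W_l$ then contains at most one repeat, and no repeat lies in two of them. Lemma 4 gives

$$\ln\Xi(\omega)=n\Pi-\alpha n/\ell+O(n\varepsilon^q).\tag{9}$$

We use the following property of $\omega$.

(P) If $1\le\lambda\le4q$ and $\omega_t=\omega_{t+\lambda}$ for at least $5q$ consecutive values of $t$, then the segment involved is cyclic and $q\mid\lambda$.

Indeed, a repeat in this segment could be shifted by $\lambda$ in one direction. That would give two repeats at distance less than $\ell$.

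*2) Excluding families.* Let $\mathcal F$ be a collection of nonempty families of valid clusters, and let $w(F)$ be the product of the weights in $F$. Exclude the alignments that contain a member of $\mathcal F$, one member at a time. Removing the clusters of $F$ maps the newly excluded alignments injectively to surviving ones. So each step divides the total weight by at most $1+w(F)$.

If the surviving alignments have distinct outputs, it follows that

$$\ln Z(\omega)\ge\ln\Xi(\omega)-\sum_{F\in\mathcal F}w(F).\tag{10}$$

First put in $\mathcal F$ every *dense* family, meaning one with at least $2q$ edits whose hulls all meet one interval of length $12q\ell$. Cover the word by $O(n/\ell)$ overlapping intervals of twice this length. Each contributes $O((\ell\varepsilon)^{2q})=O(\varepsilon^q)$, so the dense families have total weight $O(n\varepsilon^q)$.

*3) Bubbles.* Take two distinct valid alignments with the same output and no dense family. Their subpaths from the first difference to the next common node form a *bubble*.

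A bubble has at most $10q\ell$ columns. Otherwise, each path has fewer than $2q$ edits in the first $10q\ell$ columns. The paths then match more than $2\ell$ consecutive columns at a constant nonzero lag of absolute value at most $4q$, contrary to (P). Consequently each path of a bubble has fewer than $2q$ edits.

Call the path with more edits the *loser*, breaking ties lexicographically. Put in $\mathcal F$ the family of clusters that contain the edits of the loser. After this is done for all bubbles, the surviving alignments have distinct outputs.

Such a family is obtained from the loser by extending its first and last clusters. These extensions have total weight $1+O(\varepsilon)$. It remains to bound the total weight of the losers, viewed as lists of edits.

*4) Counting the losers.* Cut a bubble at the maximal runs of at least $5q$ columns in which both paths make only matches. Lemma 3 and the choice of $h$ guarantee at least one such run. By (P), each run lies in a cyclic segment, and its lag is a nonzero multiple of $q$.

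The remaining pieces, called *groups*, have bounded length. A group is *anchored* if it lies within distance $h$ of a repeat or of an end of $\omega$, and *interior* otherwise. Its *cost* is the number of edits that the two paths make in it. We have three facts.

- The first and last groups cost at least $q$, because they change the lag by a nonzero multiple of $q$.
- Every other group costs at least $1$. If it is interior, it costs at least $2$. Indeed, the two paths face the same symbol at its start, so by greediness both make an edit.
- Given the preceding group, an anchored group has $O(1)$ possible locations and an interior group has $O(\ell)$. For the first group these bounds are multiplied by $n/\ell$.

The locations of the groups determine the loser up to $O(1)$ choices, and the loser makes at least half of the edits. Apart from the factor $n/\ell$, a group of cost $c$ thus contributes a factor $O(\varepsilon^{c/2})$ if it is anchored, and $O(\varepsilon^{(c-1)/2})$ if it is interior.

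Each middle group contributes $O(\varepsilon^{1/2})$. An end group contributes $O(\varepsilon^{(q-1)/2})$ if it is interior of cost $q$, and $O(\varepsilon^{q/2})$ otherwise. Hence, except for losers of total weight

$$(n/\ell)\,O(\varepsilon^{q-1/2})=O(n\varepsilon^q),$$

the bubble has exactly two groups, both interior and of cost $q$. Among these bubbles, the losers with more than $q$ edits have total weight $O(n\ell\varepsilon^{q+1})=O(n\varepsilon^q)$.

Each remaining bubble lies in a cyclic segment and has $q$ edits on each path. By Lemma 2 it is an exchange with $k=q$. Greediness at its start gives $b\ge1$ and $0\notin U$. Greediness of $A$ gives $1\notin V$, because $\omega_{p+1}=\omega_{p+q+1}$. So there are at most $\binom{q-1}b^2$ choices of $(U,V)$. There are at most $\ell^2/2+O(\ell)$ choices of $p_0\le p$ in each segment, and each bubble has one loser. Therefore

$$\sum_{F\in\mathcal F}w(F)\le\frac{n\beta\ell}2+O(n\varepsilon^q).$$

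By (9) and (10),

$$\frac1n\ln Z(\omega)\ge\Pi-\frac\alpha\ell-\frac{\beta\ell}2-O(\varepsilon^q)=\Pi-\gamma-O(\varepsilon^q).\qquad∎$$
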